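# The Cost of Feedback in Single-Index Autoregressions with a Diverging Number of Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-index models allow a nonlinear autoregression to use many lags. Wang (2015) studied their estimation with a diverging number of index parameters. The index there ranges over unit vectors with one coordinate at least $c$, a constant introduced to make the parameter set compact. We show that in an autoregression this constant determines the minimax rate.

We consider standard Gaussian errors, $4\le d\le n^{1/4}$ lags, $0\le c\le 1/2$ and non-explosive paths. The link is unknown, has three bounded derivatives, and has critical points of order at most $k$ in a uniform sense. Up to powers of $\log n$, the minimax Euclidean risk for the index, modulo sign, is

$$\sqrt{d/n}\;\min\{c^{-k},\,d^{k/(2k+2)}\}.$$

The upper bound needs no mixing, Hessian or density condition. The lower bound holds even when the link is known. It comes from an explicit lag filter under which the series holds its own index near a critical point of the link. For $c=0$ the rate is $d^{3/4}/\sqrt n$ for the sine link with a known initial state, and $d^{5/6}/\sqrt n$ for stationary series with a certain strictly increasing link.

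**Index words:** diverging parameters, feedback, minimax lower bound, nonlinear autoregression, single-index model

## 1 Introduction

Single-index models replace a function of many variables by a function of one linear combination of them. Estimators of the combination include the average derivative method of [5] and, for dependent data, the spline method of [12].

Motivated by time series with many lags, [10, Chapter 2] and [11] let the dimension $d$ grow with the sample size $n$. They assume geometric mixing, a Hessian with eigenvalues bounded away from zero, index densities bounded below, and more than five derivatives of the link. For $d$ below a smoothness-dependent power of $n$ smaller than $n^{1/4}$, Theorem 2.1 of [10] bounds the error of a penalized local minimizer by $\sqrt{d/n}\,N^{3/2}\log n$ plus a penalty term. Here $N$ is a polynomially growing number of knots. The parameter set is $\{\|\theta\|=1,\ \theta_1\ge c\}$, with the largest coordinate placed first. The theory fixes $c$, and the algorithm takes $c=10^{-6}$.

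Later work has mostly concerned first-order vector systems with a link applied to each coordinate. For a known link with slope bounded below, [1], [6] and [15] obtained parametric rates, and [6] did so without mixing. For the ReLU link, which is flat on a half-line, [6] proved that exponentially many observations can be necessary. [2] treated unknown monotone links at rate $n^{-1/3}$ under a condition of restricted eigenvalue type. [8] obtained polynomial bounds for a known sine link from many trajectories, and left the sharp size of the Fisher information open in that model. We know of no matching bounds, with diverging dimension, for links whose slope vanishes at isolated points.

In this article we give such bounds, up to logarithms, for the lag model of [10] with Gaussian errors and $d\le n^{1/4}$. For fixed $c$, and links with critical points of bounded order, the factor $N^{3/2}$ and the mixing, Hessian and density conditions can all be removed. The constraint involving $c$ cannot then be removed as well: without it, every estimator loses a power of $d$.

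That feedback can reduce information is classical in control theory [4]. Our filter borrows the idea of high-order noise shaping from sigma-delta quantization [3]. Its analysis uses a return-difference inequality in the manner of [7] and a sector argument in the manner of [13]. The estimator combines the integration by parts of [5] with tempered likelihood weights as in [14].

Section 2 describes the model and the estimator. Section 3 states the bounds, and Section 4 applies them to two links. Assumptions and proofs are in Section 5, and Section 6 concludes.

## 2 Methodologies

### 2.1 Single-Index Autoregressive Model

We observe $Y_{1-d},\dots,Y_n$, where

$$Y_t=m(\theta^TX_t)+\varepsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d})^T,\qquad t=1,\dots,n.\tag{2.1}$$

The errors are independent $N(0,1)$ variables, independent of $X_1$. The index belongs to

$$\Theta_c=\{\theta\in\mathbb R^d:\ \|\theta\|=1,\ \max_j|\theta_j|\ge c\}.$$

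Its sign is not identified when $m$ is unknown, so the loss is $D(\hat\theta,\theta)=\min\{\|\hat\theta-\theta\|,\|\hat\theta+\theta\|\}$.

Fix an integer $k\ge1$ and a number $L\ge1$. Let $\mathcal M$ be the set of links satisfying (B1) and (B2) of Section 5.1. These conditions bound three derivatives by $L$ and limit the order of the zeros of $m'$ to $k$. Let $\mathcal P$ be the set of laws (2.1) with $m\in\mathcal M$, $\theta\in\Theta_c$ and any initial distribution, subject to the non-explosion condition (B3). Throughout,

$$4\le d\le n^{1/4},\qquad 0\le c\le 1/2,\qquad \ell=\log n,\qquad \rho=\max\{c,\ d^{-1/(2k+2)}\}.\tag{2.2}$$

### 2.2 Estimation of the Index

Choose a finite set $\mathcal N\subset\mathcal M\times\Theta_c$ of candidates $\alpha=(g,\beta)$ with $\log|\mathcal N|\le Cn^{1/4}\ell$. We require that for each $(m,\theta)\in\mathcal M\times\Theta_c$ some candidate satisfies

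$$|m(\theta^Tx)-g(\beta^Tx)|\le n^{-3/8}\quad\text{for all }x\in[-\ell,\ell]^d.\tag{2.3}$$

Lemma 6 shows that such a set exists. Divide the series into $\bar n=\lfloor n/(3d)\rfloor$ consecutive blocks of length $3d$.

Consider one block, with times relabelled $1,\dots,3d$, and one candidate. Let $Q$ be the law of the block under the candidate, given the observed state at the start of the block. Write

$$\tilde\varepsilon_t=Y_t-g(\beta^TX_t),\qquad \dot g_t=g'(\beta^TX_t),\qquad \ddot g_t=g''(\beta^TX_t).$$

For $d<t\le3d$ define $S_t,Z_t\in\mathbb R^d$ by

$$S_{t,j}=\tilde\varepsilon_{t-j}-\sum_{i=1}^{j-1}\beta_i\,\dot g_{t-j+i}\,\tilde\varepsilon_{t-j+i},\qquad Z_t=\dot g_tS_t-\ddot g_t\beta .$$

With $\tau=d\ell^3$, put

$$B=\sum_{t=d+1}^{3d}Z_t\tilde\varepsilon_t,\qquad \bar B=B\,I\{\|B\|\le\tau\},\qquad G=\sum_{t=d+1}^{3d}E_Q\dot g_t^2 .$$

Subscripts $i\alpha$ refer to block $i$ and candidate $\alpha$. Define probability weights on $\mathcal N$ by

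$$\pi_i(\alpha)\propto\exp\Big[-\frac14\sum_{t=1}^{3d(i-1)}\{Y_t-g(\beta^TX_t)\}^2\Big].$$

The estimator $\hat\theta$ is a leading unit left singular vector of

$$\hat{\mathbf M}=\frac1{\bar n}\sum_{i=1}^{\bar n}\mathbf M_i,\qquad \mathbf M_i=\sum_{\alpha=(g,\beta)}\pi_i(\alpha)\Big(\beta+\frac{\bar B_{i\alpha}}{G_{i\alpha}}\Big)\beta^T.\tag{2.4}$$

This estimator serves to establish the attainable rate. It is not computationally efficient.

## 3 Main Results

The lower bound concerns a fixed link with a critical point of order $k$. Condition (C1) of Section 5.1 covers bounded links such as the sine. Condition (C2) covers increasing links whose slope vanishes only at the origin.

**Theorem 1.** *(Lower bound.) Let $m$ satisfy (B1) and either (C1) or (C2). For all sufficiently large $n$, and all $d,c$ as in (2.2), the following hold.*

1. *(Estimation.) There is a family $\mathcal P_0$ of laws (2.1), with link $m$ and indices in $\Theta_c$, satisfying (B3), such that*

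$$\inf_{\hat\theta}\sup_{P\in\mathcal P_0}P\Big\{D(\hat\theta,\theta)\ge \rho^{-k}\sqrt{d/n}\;\ell^{-(k+2)^2}\Big\}\ge\frac12 .$$

   *Under (C1), all members start from the same constant vector. Under (C2), all members are strictly stationary.*

2. *(Selection.) There are two laws (2.1), with link $m$, indices in $\Theta_c$ and the same constant initial vector, satisfying (B3), for which*

$$\theta_d=0\qquad\text{and}\qquad\theta_d=\rho^{-k}n^{-1/2}\ell^{-(k+2)^2},$$

   *respectively. Their total variation distance tends to zero, uniformly in $d$ and $c$.*

The next theorem shows that the factor $\rho^{-k}$ in part 1 is the right one.

**Theorem 2.** *(Upper bound.) Under (B1)–(B3), there is $C=C(k,L)$ such that for all sufficiently large $n$, and all $d,c$ as in (2.2), the estimator defined by (2.4) satisfies*

$$\sup_{P\in\mathcal P}E_PD(\hat\theta,\theta)\le C\rho^{-k}\sqrt{d\log n/n}.$$

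The link $1+\sin^{k+1}u$ satisfies (C1) at $u_*=0$ and belongs to $\mathcal M$ for large $L$. The two theorems therefore give the minimax rate.

**Corollary 1.** *Let $L$ be sufficiently large in terms of $k$. In the range (2.2), the minimax risk over $\mathcal P$ equals*

$$\sqrt{d/n}\;\min\{c^{-k},\,d^{k/(2k+2)}\}$$

*up to powers of $\log n$.*

**Remark 1.** The family in part 1 can be chosen so that all its indices have the same support. The bound therefore applies to an oracle that knows the link and the active lags. It does not contradict [10], where $c$ is fixed and the Hessian is assumed nondegenerate.

**Remark 2.** The loss is caused by feedback. With independent $N(0,\mathbf I)$ predictors, the efficient information on $\theta^\perp$ is $E\{m'(\varepsilon_1)^2\}\mathbf I$, whatever $\theta$ and $d$ are. The exponent has the following interpretation. The noise averages to $d^{-1/2}$ over $d$ steps. Within distance $\rho$ of a critical point the link varies by about $\rho^{k+1}$, which can offset that average when $\rho^{k+1}\ge d^{-1/2}$. The slope in that region is only $\rho^k$.

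**Remark 3.** Dispensing with mixing matters here. The vectors $X_t$ and $X_{t+d-1}$ share a coordinate, so their strong mixing coefficient is $1/4$. Assumption (A4) of [10, Chapter 2] thus cannot hold for (2.1) with constants independent of $d$.

## 4 Examples

All rates in this section are up to powers of $\log n$, in the range (2.2).

### 4.1 Example 1

After rescaling, the autoregression (2.5.2) simulated in [10] has link $m(u)=a_1\sin(a_2u)$ with $a_1,a_2>0$. Conditions (B1), (B2) and (C1) hold with $k=1$ and $u_*=-\pi/(2a_2)$. Over $\Theta_c$ and bounded initial values, the minimax rate is $\sqrt{d/n}\min\{c^{-1},d^{1/4}\}$. Over the whole sphere it is $d^{3/4}/\sqrt n$. The particular index simulated in [10] has a coordinate of size $0.642$, which places it in the favorable case.

### 4.2 Example 2

The strictly increasing link $m(u)=(u-\arctan u)/2$ satisfies (B1), (B2) and (C2) with $k=2$. Over stationary series satisfying (B3), the minimax rate is $\sqrt{d/n}\min\{c^{-2},d^{1/3}\}$. Over the whole sphere it is $d^{5/6}/\sqrt n$.

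## 5 Proof of Theorems

### 5.1 Assumptions

(B1) The link is three times continuously differentiable, $|m(0)|\le L$, and $\|m^{(j)}\|_\infty\le L$ for $j=1,2,3$.

(B2) For every $0<s\le1$, the set $\{u:|m'(u)|\le s^k\}$ meets each interval of length one in Lebesgue measure at most $Ls$.

(B3) $P(\max_{1-d\le t\le n}|Y_t|>\ell)\le1/n$.

The lower bound uses one of the next two conditions. Here $\asymp$ means that each side is at most a positive constant times the other.

(C1) The link is bounded. For some $u_*$ with $m(u_*)\ne0$, we have $m'(u_*+x)\asymp x^k$ as $x\downarrow0$.

(C2) We have $m(0)=0$, $m'\le1/2$, and $m'(u)\asymp\min\{|u|^k,1\}$ on $\mathbb R$.

**Remark 4.** For a fixed bounded link and bounded initial values, (B3) holds for every index once $n$ is large.

Below, constants depend only on $k$ and $L$, and in the lower bound also on the fixed link. We take $n$ sufficiently large, uniformly in $d$ and $c$. The standard basis vectors are $e_j$.

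### 5.2 Preliminary Results

Lemmas 1–3 construct the least favorable series. Lemmas 4–6 concern the estimator.

**Lemma 1.** *Let $d$ be large and $\lambda=e^{-1/d}$. There are $0<\nu\le C(\log d)^2/d$ and real polynomials $F_a$, $0\le a\le1$, of degree at most $d/2$ and continuous in $a$, such that $F_0\equiv1$, $F_a(0)=1$, and*

1. *$|F_a(z)|^2\ge1-\nu$ for $|z|\le1/\lambda$;*
2. *$|F_a'(0)|\le\nu$ and $|F_a(1)-1|\le\nu$;*
3. *the coefficient vector of $F_1-1$ has Euclidean norm at least one.*

*Proof.* Put $J=\lceil3\log d\rceil$, $M=\lfloor d/(2J)\rfloor$, $\nu=2J/M$, and

$$K(z)=\frac2M\sum_{j=1}^{M-1}\Big(1-\frac jM\Big)z^j,\qquad F_a(z)=\{1+aK(-\lambda z)\}^J .$$

The Fejér kernel is nonnegative, so $\operatorname{Re}K\ge-1/M$ on the unit circle, and hence on the disc. Thus $|F_a(z)|^2\ge(1-1/M)^{2J}\ge1-\nu$ for $|z|\le1/\lambda$.

Differentiation gives $|F_a'(0)|\le\nu$. The series for $K(-\lambda)$ alternates with decreasing terms, so $-2/M\le K(-\lambda)\le0$. Therefore $1-\nu\le F_a(1)\le1$.

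Finally, $K(\lambda)\ge\lambda^M(1-1/M)\ge1/2$, so $F_1(-1)\ge(3/2)^J\ge d$. By the Cauchy–Schwarz inequality, the norm in part 3 is at least $(d-1)/\sqrt d\ge1$. ∎

For $0<b\le1$, define $\vartheta\in\mathbb R^d$ by

$$F_a(z)=1-b\sum_{j=1}^d\vartheta_jz^j.\tag{5.1}$$

The next lemma shows that this filter confines the index to a small interval.

**Lemma 2.** *Fix $C_0\ge1$ and let $d$ be large. Let $\phi$ be nondecreasing and $\Lambda$-Lipschitz, with $\Lambda\le1$ and $\phi(0)=0$. Suppose that*

$$|\phi(x)|\ge6b|x|\ \text{ for }|x|\ge\rho,\qquad |\phi(x)|\le C_0b|x|(1+|x|/\rho)^k\ \text{ for all }x.\tag{5.2}$$

*Let $\xi\in\mathbb R$ and $\delta\in\mathbb R^d$, and suppose that*

$$4\nu\le b,\qquad C_0db^2\rho^2\ge1,\qquad |\xi|+\|\delta\|\le C_0\rho,\qquad 8e\Lambda\|\delta\|_1\le1.\tag{5.3}$$

*Set $y_t=0$ for $t\le0$. For $t\ge1$ set*

$$x_t=\xi+\sum_j(\vartheta_j+\delta_j)y_{t-j},\qquad y_t=\phi(x_t)+\varepsilon_t .$$

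*Then $\sup_{t\ge1}\|x_t\|_{L^{2\ell}}\le C\rho\ell^{k+2}$, where $C$ depends only on $C_0$ and $k$.*

*Proof.* All sequences are set to zero at times $s\le0$. Write $\phi_s=\phi(x_s)$ and $x=W+\zeta+\eta$, where

$$W_s=\sum_j\vartheta_jy_{s-j},\qquad \zeta_s=\sum_j\delta_j\phi_{s-j},\qquad \eta_s=\xi+\sum_j\delta_j\varepsilon_{s-j}.$$

For given $t$, let $\langle f,g\rangle_*=\sum_{s=1}^t\lambda^{2(t-s)}f_sg_s$, with norm $\|\cdot\|_*$, and put

$$V_t=\|y-bW\|_*^2-(1-\nu)\|y\|_*^2 .$$

We first show that $V_t$ controls $W_{t+1}$. By Lemma 1, $1/F_a(z/\lambda)$ is analytic and bounded by $(1-\nu)^{-1/2}$ on the unit disc. It therefore defines a causal filter of at most that norm on square-summable sequences. Apply it to $\lambda^{-s}(y_s-bW_s)I\{s\le t\}$. The first $t$ outputs are $\lambda^{-s}y_s$, so $V_t\ge0$.

This argument holds for every real sequence $y$. In the identity

$$V_{t+1}=\lambda^2V_t+(y_{t+1}-bW_{t+1})^2-(1-\nu)y_{t+1}^2$$

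we may therefore substitute $y_{t+1}=bW_{t+1}/\nu$ and still obtain a nonnegative number. It follows that

$$b^2W_{t+1}^2\le\frac{\nu}{1-\nu}V_t\le2\nu V_t.\tag{5.4}$$

Next we bound $V_t$. Expanding the square gives

$$V_t=T_t+2b^2\|W\|_*^2-2b\langle W,\phi\rangle_*+\nu\|y\|_*^2,\qquad T_t=-2b\langle W,\varepsilon\rangle_*-b^2\|W\|_*^2.$$

The sequence $W$ is predictable and the weights are at most one. Hence $Ee^{T_t/2}\le1$, and $\|T_t^+\|_{L^\ell}\le2\ell$.

Let $\mathcal E=\langle x,\phi\rangle_*$, so that $\|\phi\|_*^2\le\Lambda\mathcal E$. A delay of at most $d$ steps multiplies $\|\cdot\|_*$ by at most $e$. Thus $\|\zeta\|_*\le\|\phi\|_*/(8\Lambda)$, which gives

$$\|\zeta\|_*\le\|x\|_*/8,\qquad \langle\zeta,\phi\rangle_*\le\mathcal E/8 .$$

By (5.2), and by separating the cases $|x_s|\ge8|\eta_s|$ and $|x_s|<8|\eta_s|$,

$$6b^2x_s^2\le6b^2\rho^2+bx_s\phi_s,\qquad \eta_s\phi_s\le x_s\phi_s/8+Cb\eta_s^2(1+|\eta_s|/\rho)^k .$$

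Write $\mathcal R=b^2\rho^2\sum_{s=1}^t\lambda^{2(t-s)}(1+|\eta_s|/\rho)^{k+2}$. The preceding bounds imply

$$\begin{aligned}
2b^2\|W\|_*^2&\le6b^2\|x\|_*^2+4b^2\|\eta\|_*^2\le b\mathcal E+C\mathcal R,\\
-2b\langle W,\phi\rangle_*&\le-\tfrac32b\mathcal E+C\mathcal R,\\
\nu\|y\|_*^2&\le\tfrac12b\mathcal E+2\nu\|\varepsilon\|_*^2 .
\end{aligned}$$

The terms in $\mathcal E$ cancel, and $0\le V_t\le T_t+C\mathcal R+2\nu\|\varepsilon\|_*^2$.

The weights sum to at most $d$, and $\eta_s/\rho$ is Gaussian with bounded mean and variance. Minkowski's inequality, (5.3) and $d\nu\le C\ell^2$ give

$$\|V_t\|_{L^\ell}\le2\ell+Cdb^2\rho^2\ell^{k/2+1}+Cd\nu\ell\le Cdb^2\rho^2\ell^{k/2+3}.$$

By (5.4) and $W_1=0$, we have $\|W_s\|_{L^{2\ell}}\le C\rho\ell^{k/4+5/2}\le C\rho\ell^{k+2}$ for every $s$. Also $\|\eta_s\|_{L^{2\ell}}\le C\rho\sqrt\ell$ and $\|\zeta_s\|_{L^{2\ell}}\le\frac18\max_{s'<s}\|x_{s'}\|_{L^{2\ell}}$. The result follows by induction on $s$. ∎

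Let $p=\lfloor d/2\rfloor$, and let $\mathbb S$ be the set of unit vectors supported on the last $p$ coordinates.

**Lemma 3.** *Under the assumptions of Theorem 1, there are $w\in[\rho,\rho\ell^{k+4}]$ and a constant initial vector with the following property. For each $0<r\le1/d$ there is $\bar\theta$, vanishing on the last $p$ coordinates, such that $\theta_\omega=\bar\theta+r\omega\in\Theta_c$ for all $\omega\in\mathbb S$. Under each $\theta_\omega$, with probability at least $1-1/n$,*

$$\max_{1-d\le t\le n}|Y_t|\le\ell,\qquad |m(\theta_\omega^TX_t)-m(\bar\theta^TX_t)|\le Cw^kr|\omega^TX_t|\quad(1\le t\le n).\tag{5.5}$$

*Under (C2), the model with index $\theta_\omega$ has a unique stationary version. It satisfies the same conclusion, and $EY_t^2\le C$.*

*Proof.* Suppose first that $\rho\le\ell^{-(k+4)}$, which forces $d$ to be large. Put $w=\rho\ell^{k+3}\le1/\ell$.

Under (C2), take $u_0=\mu=\gamma=0$, $\phi=m$, $\Lambda=1/2$ and $b=c_1\rho^k$. Integrating the bounds on $m'$ gives (5.2) for a small constant $c_1>0$.

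Under (C1), take $u_0=u_*+2w$, $\mu=m(u_0)$ and $\gamma=u_0/\mu=O(1)$. Let $\phi(x)=m(u_0+x)-\mu$ on $[-w,w]$, continued linearly with slope $w^k$. All slopes of $\phi$ are positive and of order $w^k$. So (5.2) holds with $b=c_1w^k$ for a small $c_1$, and we may take $\Lambda=Cw^k$.

In both cases $b\to0$ and $b\ge c_1\rho^k\ge c_1d^{-1/2}$. Hence $db^2\rho^2\ge c_1^2$. Since $\rho\ge d^{-1/4}$, we also have $\nu/b=o(\rho)$. Put

$$\delta^0=2\rho e_1+\frac{\gamma}{d-p}\sum_{j=1}^{d-p}e_j,\qquad \bar\theta=\vartheta+\delta^0,$$

with $\vartheta$ as in (5.1). At $a=0$ we have $\|\bar\theta\|=O(\rho)$, while at $a=1$ we have $\|\bar\theta\|\ge1/b-O(\rho)>1$. Choose $a$ so that $\|\bar\theta\|^2=1-r^2$. By Lemma 1, $\bar\theta_1\ge2\rho-\nu/b-O(1/d)\ge c$. Thus $\theta_\omega\in\Theta_c$.

Set $\delta=\delta^0+r\omega$ and $\xi=\mu\sum_j\theta_{\omega,j}-u_0$. Since $|\sum_j\vartheta_j|\le\nu/b$ and $\mu\gamma=u_0$,

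$$|\xi|+\|\delta\|\le C\rho,\qquad \Lambda\|\delta\|_1\le\Lambda(|\gamma|+3\rho)\to0 .$$

So (5.3) holds. Start the series from $(\mu,\dots,\mu)^T$. Then $Y_t=\mu+y_t$ and $\theta_\omega^TX_t=u_0+x_t$ for as long as $|x_t|\le w$.

By Lemma 2 and Markov's inequality, $P(|x_t|>w/2)\le(C/\ell)^{2\ell}\le n^{-4}$. With probability at least $1-1/n$, therefore, $|x_t|\le w/2$ and $|\varepsilon_t|\le\ell/2$ for all $1\le t\le n$. On this event $|Y_t|\le\ell$ and $r|\omega^TX_t|\le\ell/\sqrt d\le w/2$. Both indices in (5.5) then lie within $w$ of $u_0$, where $|m'|\le Cw^k$. This proves (5.5).

Suppose next that $\rho>\ell^{-(k+4)}$. Take $w=1$, $\bar\theta=\sqrt{1-r^2}\,e_1$ and initial vector zero. The second part of (5.5) follows from (B1). Under (C1), the first part follows from the boundedness of $m$. Under (C2), we have $\|\theta_\omega\|_1\le3/2$ and $|m(u)|\le|u|/2$. Induction gives $\sup_t\|Y_t\|_{L^q}\le4\|\varepsilon_1\|_{L^q}$ for all $q\ge1$, and Markov's inequality with $q=2\ell$ applies.

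It remains to treat stationarity under (C2). In both ranges of $\rho$, the moment bounds above hold for the actual series at all times, and they include $\sup_tEY_t^2\le C$. The chain $X_t$ is Feller and its time-averaged laws are tight, so a subsequence converges to an invariant law. This law inherits the moment bounds by Fatou's lemma. It is unique because the $d$-step transition density is positive. The same probability estimates now apply to the two-sided stationary series at times $1-d,\dots,n$. ∎

We return to one block and one candidate, as in Section 2.2. For $t>d$, let $\nabla_t$ denote the gradient in $(Y_{t-1},\dots,Y_{t-d})$. The $Q$-density of $(Y_1,\dots,Y_{t-1})$ is proportional to $\exp(-\frac12\sum_{s<t}\tilde\varepsilon_s^2)$. It has Gaussian tails, and its logarithmic gradient is $-S_t$. Integration by parts gives

$$E_Q(S_t\psi)=E_Q\nabla_t\psi,\qquad E_Q(Z_t\psi)=E_Q(\dot g_t\nabla_t\psi)\tag{5.6}$$

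for every locally Lipschitz $\psi(Y_1,\dots,Y_{t-1})$ whose gradient grows at most polynomially.

The next lemma is the converse to Lemma 2. No filter can keep the mean squared slope much below $\rho^{2k}$.

**Lemma 4.** *For every candidate and every initial state, $G\ge d\rho^{2k}/C\ge1/C$.*

*Proof.* Fix $2d<t\le3d$ and $0<s\le1$, and let $\mathcal A=\{u:|g'(u)|\le s^k\}$. Let $\psi$ vanish at the integers and have derivative $I_{\mathcal A}-\operatorname{Leb}(\mathcal A\cap[j,j+1])$ on each $[j,j+1]$. By (B2), $|\psi|\le Ls$ and $\psi'\ge I_{\mathcal A}-Ls$.

Apply (5.6) to $\psi(\beta^TX_t)$. For any $v$ with $v^T\beta=1$,

$$Q(|\dot g_t|\le s^k)\le Ls\,(1+E_Q|v^TS_t|).$$

Choosing $s$ to make the right side $1/2$ gives

$$E_Q\dot g_t^2\ge\tfrac12\{2L(1+E_Q|v^TS_t|)\}^{-2k}.\tag{5.7}$$

If $c>0$, take $v=e_j/\beta_j$ with $|\beta_j|\ge c$. Since $E_QS_{t,j}^2\le1+L^2$, summing (5.7) over $t$ gives $G\ge dc^{2k}/C$.

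Now take $v=\beta$. We have

$$\beta^TS_t=\sum_{j=1}^d\beta_j\tilde\varepsilon_{t-j}-\sum_{j=1}^{d-1}\Big(\sum_{i=1}^{d-j}\beta_i\beta_{i+j}\Big)\dot g_{t-j}\tilde\varepsilon_{t-j}.$$

The inner sums are at most one in absolute value, and $t-j>d$. Orthogonality of martingale differences gives $E_Q|\beta^TS_t|\le1+\sqrt G$. Summing (5.7) yields $G(2+\sqrt G)^{2k}\ge d/C$, and hence $G\ge d^{1/(k+1)}/C$. Finally, $d\rho^{2k}=\max\{dc^{2k},d^{1/(k+1)}\}$. ∎

**Lemma 5.** *Let $P$ be the law of the block under $(m,\theta)\in\mathcal M\times\Theta_c$, from the same initial state as $Q$. Put $H^2=1-\int\sqrt{dP\,dQ}$. There is a scalar $\kappa$ such that*

$$\|E_P\bar B-(\kappa\theta-G\beta)\|\le C\tau H^2+1/n.\tag{5.8}$$

*Moreover,*

$$\|E_P\bar B\|\le C\tau H+1/n,\qquad E_P\|\bar B\|^2\le C(d\ell G+\tau^2H^2).\tag{5.9}$$

*Proof.* Under $Q$, $S_{t,j}$ is a sum of Gaussian innovations with predictable coefficients whose squares sum to at most $1+L^2$. It is therefore sub-Gaussian, and $\|Z_{t,j}\tilde\varepsilon_t\|_{L^q}\le Cq$ for $q\ge2$.

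Burkholder's inequality states that $\|\sum\Delta_t\|_{L^q}\le q(\sum\|\Delta_t\|_{L^q}^2)^{1/2}$ for martingale differences $\Delta_t$. Applied to each coordinate, it shows that $\|B\|$ has $L^q$ norm at most $Cdq^2$. Thus $Q(\|B\|>\tau)\le(C/\ell)^\ell$, and $E_Q\|B-\bar B\|^2\le n^{-4}$.

Splitting at $S_{t,j}^2=C\ell$ gives $E_Q(\dot g_t^2S_{t,j}^2)\le C\ell E_Q\dot g_t^2+1/n$. Since $G\ge1/C$,

$$E_Q\|B\|^2=\sum_tE_Q\|Z_t\|^2\le Cd\ell G .$$

Now (5.9) follows from $E_QB=0$, $\int|dP-dQ|\le2\sqrt2H$, and $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$.

For (5.8), put

$$f_t=m(\theta^TX_t)-g(\beta^TX_t),\qquad A_t=\sum_{s=1}^tf_s^2,\qquad A=A_{3d},\qquad U=\sum_{t=1}^{3d}f_t\tilde\varepsilon_t .$$

The likelihood ratio is $R=dP/dQ=e^{U-A/2}$. Let $h=E_Q\min(A,1)$. By Hölder's inequality,

$$1-H^2=E_Qe^{U/2-A/4}\le\big(E_Qe^{3U/4-9A/32}\big)^{2/3}\big(E_Qe^{-3A/16}\big)^{1/3}.$$

The first factor equals one, so $h\le CH^2$.

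Let $\chi(u)=\min\{1,(2-u)_+\}$, $\bar f_t=\chi(A_t)f_t$ and $\bar U=\sum_t\bar f_t\tilde\varepsilon_t$. Then $E_Q\bar U^2\le2h$. On $\{A\le1\}$ we have $\bar U=U$ and $R\ge1+U-A/2$. Since $R-1-\bar U$ has mean zero,

$$E_Q|R-1-\bar U|=2E_Q(1+\bar U-R)_+\le h+2E_Q\big[(1+|\bar U|)I\{A>1\}\big]\le6h .$$

Consequently

$$\|E_P\bar B-E_Q(B\bar U)\|\le6\tau h+1/n.\tag{5.10}$$

By orthogonality and (5.6), $E_Q(B\bar U)=\sum_{t>d}E_Q(\dot g_t\nabla_t\bar f_t)$. Almost everywhere,

$$\nabla_t\bar f_t=\chi(A_t)\{m'(\theta^TX_t)\theta-\dot g_t\beta\}-f_t\,I\{1<A_t<2\}\,\nabla_tA_t .$$

Set $\kappa=\sum_{t>d}E_Q\{\dot g_t\chi(A_t)m'(\theta^TX_t)\}$. The first term contributes $\kappa\theta-G\beta$, with error at most $2dL^2Q(A>1)$.

For the second term, $\|\nabla_tf_s\|\le2L$ gives $\|\nabla_tA_t\|\le4L\sqrt{6d}$ when $A_t<2$. Also $\sum_t|f_t|I\{A_t<2\}\le\sqrt{6d}$. Its contribution is therefore at most $24dL^2Q(A>1)$. Since $Q(A>1)\le h\le CH^2$, (5.10) proves (5.8). ∎

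**Lemma 6.** *The set $\mathcal N$ of Section 2.2 exists. Put $\bar H_i^2=\sum_\alpha\pi_i(\alpha)H_{i\alpha}^2$. Under any law in $\mathcal P$, the bound $\sum_i\bar H_i^2\le Cn^{1/4}\ell$ holds with probability at least $1-3/n$, and also in expectation.*

*Proof.* The indices in (2.3) lie in an interval of length at most $2n^{1/8}\ell$. On a unit interval, a bounded ball of $C^3$ has uniform metric entropy $O(s^{-1/3})$ at accuracy $s$ [9, Theorem 2.7.1]. Take $s$ to be a small multiple of $n^{-3/8}$, and discretize the value of the link at each integer separately. The total entropy is $O(n^{1/4}\ell)$. A $1/n$-net of $\Theta_c$ adds $O(d\ell)$.

Let $\mathcal F_i$ be generated by the data up to the end of block $i$, and put

$$\mathcal W_i=|\mathcal N|^{-1}\sum_\alpha\prod_{j\le i}(dQ_{j\alpha}/dP_j)^{1/2}.$$

Then $E(\mathcal W_i\mid\mathcal F_{i-1})=\mathcal W_{i-1}(1-\bar H_i^2)$. So $\mathcal W_i\exp(\sum_{j\le i}\bar H_j^2)$ is a supermartingale starting at one. With probability at least $1-1/n$, therefore, $\sum_i\bar H_i^2\le\ell-\log\mathcal W_{\bar n}$.

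Retain only the candidate in (2.3), and let $f_t$ be its regression error. With sums over all blocks,

$$-\log\mathcal W_{\bar n}\le\log|\mathcal N|+\tfrac12\sum f_t\varepsilon_t+\tfrac14\sum f_t^2 .$$

By (B3), $\sum f_t^2\le n^{1/4}$ except with probability $1/n$. By the exponential martingale inequality, $\sum f_t\varepsilon_t\le\frac12\sum f_t^2+\ell$ except with probability $1/n$. This proves the probability bound. The bound in expectation follows because $\sum_i\bar H_i^2\le n$. ∎

### 5.3 Proof of Theorem 1

For part 1, apply Lemma 3 with $r=w^{-k}\ell^{-3/2}\sqrt{d/n}$. This is allowed, since $w^{-k}\le\sqrt d$ gives $r\le d/\sqrt n\le1/d$.

Let $\Omega$ be the set of $\omega\in\mathbb S$ with $\max_{|z|=1}|\sum_j\omega_jz^j|\le C\sqrt\ell$. For uniform $\omega$ and fixed $z$, the real and imaginary parts of this polynomial are sub-Gaussian with variance proxy one. Its derivative is at most $d^{3/2}$ on the circle. A union bound over $7d^2$ equally spaced points shows that $\Omega$ has uniform measure at least $1/2$ when $C$ is large.

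Let $\Pi$ be the uniform distribution on $\Omega$. Let $P_\omega$ be the law in Lemma 3, taken stationary under (C2), and put $\mathcal P_0=\{P_\omega:\omega\in\Omega\}$. Removing a $\Pi$-null set makes all supports equal.

Write $f_t=m(\theta_\omega^TX_t)-m(\bar\theta^TX_t)$. On the event (5.5), Parseval's identity gives

$$\sum_{t=1}^nf_t^2\le Cw^{2k}r^2\ell\sum_{t=1-d}^nY_t^2\le Cw^{2k}r^2n\ell^3=Cd.\tag{5.11}$$

Let $Q_0$ be the law of the recursion with coefficient vector $\bar\theta$. Under (C1) it starts from the common initial vector, and under (C2) from $N(0,\mathbf I)$. A stationary density of $X_1$ is at most $(2\pi)^{-d/2}$, because the $d$-step transition density is. In both cases,

$$\log\frac{dP_\omega}{dQ_0}\le\frac12\|X_1\|^2+\sum_tf_t\varepsilon_t+\frac12\sum_tf_t^2 .$$

We have $E\|X_1\|^2\le Cd$ and $P_\omega(\sum f_t\varepsilon_t>\frac12\sum f_t^2+3)\le e^{-3}$. Together with (5.11), these give a constant $C_1$ such that

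$$P_\omega(dP_\omega/dQ_0>e^{C_1d})\le1/4\quad\text{for all }\omega\in\Omega .$$

For any $v\in\mathbb R^d$, the set $\{\omega:D(v,\theta_\omega)<c_2r\}$ is contained in two balls of radius $c_2$. For small $c_2$, each ball has uniform measure at most $(2c_2)^{p-1}$ in $\mathbb S$. Changing measure to $Q_0$, we obtain for every estimator

$$\int P_\omega\{D(\hat\theta,\theta_\omega)<c_2r\}\,\Pi(d\omega)\le\frac14+4e^{C_1d}(2c_2)^{p-1}.$$

Since $p-1\ge d/5$, the right side is at most $1/2$ for a sufficiently small constant $c_2$. Finally, $w\le\rho\ell^{k+4}$ gives $c_2r\ge\rho^{-k}\sqrt{d/n}\,\ell^{-(k+2)^2}$ for large $n$. This proves part 1.

For part 2, apply Lemma 3 with $r=\rho^{-k}n^{-1/2}\ell^{-(k+2)^2}\le1/d$ and $\omega\in\{e_{d-1},e_d\}$. Start both laws and $Q_0$ from the constant vector of that lemma. On the event (5.5),

$$\sum_tf_t^2\le Cw^{2k}r^2n\ell^2\le C\ell^{-6}.$$

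By the exponential martingale inequality, $\log(dP_\omega/dQ_0)=\sum f_t\varepsilon_t+\frac12\sum f_t^2$ tends to zero in $P_\omega$-probability, uniformly. The total variation distance $E_{P_\omega}(1-dQ_0/dP_\omega)_+$ therefore tends to zero for both values of $\omega$. The triangle inequality completes the proof. ∎

### 5.4 Proof of Theorem 2

Put

$$v_i=\sum_\alpha\pi_i(\alpha)\frac{\kappa_{i\alpha}}{G_{i\alpha}}\beta,\qquad v=\frac1{\bar n}\sum_iv_i,\qquad \Gamma=\ell^3\rho^{-2k},\qquad \Delta=\frac{n^{1/4}\ell}{\bar n}.$$

By Lemma 4, $\tau/G\le C\Gamma$ and $d/G\le C\rho^{-2k}$. Write $E_{i-1}$ for expectation given $\mathcal F_{i-1}$. Lemma 5 and Jensen's inequality give, in the Frobenius norm,

$$\|E_{i-1}\mathbf M_i-\theta v_i^T\|_F\le C(\Gamma\bar H_i^2+1/n),$$

$$E_{i-1}\|\mathbf M_i-E_{i-1}\mathbf M_i\|_F^2\le C(\ell\rho^{-2k}+\Gamma^2\bar H_i^2).$$

By orthogonality of martingale differences and Lemma 6,

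$$E\|\hat{\mathbf M}-\theta v^T\|_F\le C\Big\{\rho^{-k}\sqrt{\ell/\bar n}+\Gamma\sqrt{\Delta/\bar n}+\Gamma\Delta+1/n\Big\}.\tag{5.12}$$

We have $\bar n\ge n/(4d)\ge n^{3/4}/4$ and $\rho^{-2k}\le n^{1/4-1/(4k+4)}$. Hence

$$\Gamma\sqrt\Delta\le C\ell^{7/2}n^{-1/(4k+4)}\to0,\qquad \frac{\Gamma\Delta}{\rho^{-k}\bar n^{-1/2}}\le C\ell^4n^{-1/(8k+8)}\to0 .$$

So the right side of (5.12) is at most $C\rho^{-k}\sqrt{d\ell/n}$.

Next we bound $\|v\|$ from below. By (5.8) and (5.9), $\|\kappa\theta/G-\beta\|\le C(\Gamma H+1/n)$. Taking the inner product with $\beta$ and averaging over candidates gives $\theta^Tv_i\ge1-C(\Gamma\bar H_i+1/n)$. By Lemma 6 and the Cauchy–Schwarz inequality, with probability at least $1-3/n$,

$$\|v\|\ge1-C(\Gamma\sqrt\Delta+1/n)\ge1/2 .$$

A best rank-one approximation of $\hat{\mathbf M}$ has the form $\hat\theta\hat v^T$ and satisfies $\|\hat\theta\hat v^T-\theta v^T\|_F\le2\|\hat{\mathbf M}-\theta v^T\|_F$. Multiplying on the left by $\mathbf I-\hat\theta\hat\theta^T$ shows that, when $\|v\|\ge1/2$,

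$$D(\hat\theta,\theta)\le\sqrt2\,\|(\mathbf I-\hat\theta\hat\theta^T)\theta\|\le4\sqrt2\,\|\hat{\mathbf M}-\theta v^T\|_F .$$

The remaining event contributes $O(1/n)$ to the risk. The theorem follows from (5.12). ∎

## 6 Conclusion

For non-explosive Gaussian single-index autoregressions with at most $n^{1/4}$ lags, and smooth links with critical points of order at most $k$, we have determined the minimax rate up to logarithms. One coefficient of fixed size secures the rate $\sqrt{d/n}$ without mixing, Hessian or density assumptions. If no such coefficient is guaranteed, the rate worsens by the factor $d^{k/(2k+2)}$.

The logarithmic factors do not match, and the upper bound concerns estimation rather than selection. For bounded links, including the sine, our lower bound uses a fixed initial state. Whether the same exponent holds under their stationary laws remains open.
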